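# Optimal Error and Sublinear Time for Private Multiplicative Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator holds $n$ records from a universe of size $N$ and answers $k$ adaptively chosen counting queries with $(\varepsilon,\delta)$-differential privacy. The private multiplicative weights mechanism of Hardt and Rothblum does this with error roughly $n^{-1/2}$, in time linear in $N$ per query. We improve both the error and the running time.

Our first mechanism runs in nearly linear time. Its error is optimal *up to an absolute constant*, simultaneously in $n,k,N,\varepsilon,\delta$ and the failure probability. The matching lower bound holds for all $\delta\le(20n)^{-2}$ and assumes no relation between $n$, $k$ and $N$. For $\delta>0$ the failure probability may be zero. A special case answers a question of Ghazi, Kumar and Manurangsi.

Our second mechanism reaches error $\alpha$ on *every* database in worst-case time $O(N\log N\log(1/\delta)/(\varepsilon\alpha^2n)^2+n^2)$ per query. Even at the error of private multiplicative weights, this reduces the term $N$ to $N/\log^2k$. For queries given as black boxes, we prove unconditionally that the first term is optimal up to the two logarithms.

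## 1 Introduction

Differential privacy [DMNS06] asks that the outcome of an analysis be almost unaffected by any one participant's record. A basic test of what this permits is the release of *counting queries*, each of which asks for the fraction of records that satisfy a predicate. One wants to know how small the largest error on $k$ such queries can be, and how much computation it takes to get there.

**Non-interactive mechanisms.** When the queries are known in advance, exponentially many can be answered [BLR08]. For $\delta=0$, Fitzsimons [Fit26] recently obtained error $O(\sqrt{\log k\log N/\varepsilon n})$, and Zou [Zou26] reached this rate in polynomial time. Lower bounds come from reconstruction [DN03], packing [HT10, HR10] and fingerprinting [BUV14, SU16, LT25].

**Interactive mechanisms.** Following Roth and Roughgarden [RR10], Hardt and Rothblum [HR10] treated queries that arrive one at a time and depend on earlier answers. Their main theorem gives the private multiplicative weights (PMW) mechanism. It takes time $N\cdot\mathrm{poly}(n)$ per query and, with probability $1-\beta$, has error $O(\sqrt{\log(k/\beta)\log(1/\delta)}\log^{1/4}N/\sqrt{\varepsilon n})$. The now standard analysis (see [GRU12, DR14]) gives

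$$\alpha=O\left(\frac{(\log N\log(1/\delta))^{1/4}\sqrt{\log(k/\beta)}}{\sqrt{\varepsilon n}}\right).\tag{1}$$

Lyu and Talwar [LT25] showed that (1) is tight for constant $\beta$ in a high-dimensional range of parameters.

For few queries it is better to add noise to each answer. Dagan and Kur [DK22] obtain error $O(\sqrt{k\log(1/\delta)}/\varepsilon n)$ with probability one, provided that $\log(1/\delta)\le k/(\log^2k\log^4\log k)$. Ghazi, Kumar and Manurangsi [GKM21] obtain the same bound without this restriction, but non-interactively and in expectation. Nikolov and Tang [NT26] compete, up to polylogarithmic factors, with the best factorization mechanism for the queries actually asked.

As for running time, cryptographic assumptions rule out time $\mathrm{poly}(n,\log N)$ [DNR+09, Ull13]. The faster variant of PMW in [HR10] is accurate only for pseudo-smooth databases and non-adaptive queries.

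This leaves three questions.

1. What is the optimal error as a function of all the parameters, and does interaction increase it?
2. What does it cost to make the failure probability tiny, or zero?
3. Can a mechanism that is accurate on every database spend less than $N$ time on every query? If so, how much less?

### 1.1 This Work

Throughout, $N\ge2$, $0<\varepsilon\le1$ and $\varepsilon n\ge1$. Logarithms are natural, and $\Lambda=\log(e/\delta)\in[1,\infty]$. Define

$$d=\min\{\varepsilon n,k,N\},\quad \ell=\log\frac{eN}{d},\quad \lambda=\min\{\ell,\Lambda\},\quad D=\min\Big\{k,\;d\sqrt{\ell/\lambda}\Big\},\quad L=\log\frac{ek}{D},$$

$$E^*=\min\big\{d,\;\sqrt{D\lambda L}\big\}.$$

**The optimal error.** Our main theorem and its converse answer the first two questions.

**Theorem 1.1.** *Let $\beta,\delta\in[0,1/2]$ with $\beta+\delta>0$. There is an $(\varepsilon,\delta)$-differentially private interactive mechanism that is $(\alpha,\beta,k)$-accurate for adaptive linear queries on every database of size $n$, where*

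$$\alpha=O\left(\frac{E^*+\log\frac1{\beta+\delta}}{\varepsilon n}\right).$$

*After a set-up taking nearly linear time, it answers each counting query in time $O(N\log 2n)$.*

**Theorem 1.2.** *Let $\beta\le1/20$ and $\delta\le(20n)^{-2}$. There are $k$ counting queries on which every $(\varepsilon,\delta)$-differentially private mechanism with failure probability $\beta$, even a non-interactive one, has error*

$$\alpha=\Omega\left(\min\left\{1,\frac{E^*+\log\frac1{\beta+\delta}}{\varepsilon n}\right\}\right).$$

To compare with (1), suppose that $k,N\ge\varepsilon n$. Then

$$\frac{E^*}{\varepsilon n}\le\frac{(\ell\lambda)^{1/4}\sqrt{\log(ek/D)}}{\sqrt{\varepsilon n}},\qquad\text{with }\ \ell=\log\frac{eN}{\varepsilon n}\ \text{ and }\ D\ge\varepsilon n.$$

Each logarithm in (1) is thus replaced by its sharp form, and $\beta$ moves into a separate additive term. Here are two examples with $\varepsilon=1$ and $\delta=n^{-3}$.

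- For $N=2^{\sqrt n}$ and $k=D\log n$, we gain a factor $\sqrt{\log n/\log\log n}$ over both (1) and [DK22].
- For $k=N=n$, our error is $O(1/\sqrt n)$. Those two bounds give $\log n/\sqrt n$ and $\sqrt{\log n/n}$.

In the range where [LT25] show (1) to be tight, Theorem 1.1 necessarily agrees with it for constant $\beta$.

**Accuracy with probability one.** If $\Lambda\le\min\{\ell,d\}$ then $\Lambda\le E^*$, so taking $\beta=0$ in Theorem 1.1 costs only a constant factor. One case of the mechanism also works for arbitrary low-sensitivity queries.

**Corollary 1.3.** *Let $0<\delta\le1/2$ and $0\le\beta\le1/2$. Any $k$ adaptive real-valued queries of sensitivity 1 can be answered with $(\varepsilon,\delta)$-differential privacy, failure probability $\beta$, and error*

$$O\Big(\varepsilon^{-1}\Big(\min\{k,\sqrt{k\Lambda}\}+\log\tfrac1{\beta+\delta}\Big)\Big).$$

*Each round takes one evaluation of the query on the database and $O(k)$ further operations.*

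In particular the error is $O(\sqrt{k\log(1/\delta)}/\varepsilon)$ with probability one for all $\delta\ge e^{-k}$. This answers the question in [GKM21, Section 7] of combining their guarantee with that of [DK22]. As $\delta\to0$ the term $\log(1/\delta)/\varepsilon$ dominates, and Theorem 1.2 shows that it cannot be avoided.

**Sublinear time on every database.** We turn to the third question.

**Theorem 1.4.** *Let $\beta,\delta\in(0,1/2]$ and let $s\ge1$ be an integer. There is an $(\varepsilon,\delta)$-differentially private interactive mechanism that is $(\alpha,\beta,k)$-accurate for adaptive linear queries on every database of size $n$, where*

$$\alpha=O\left(\frac{(\log N\log(1/\delta))^{1/4}\sqrt{\log(k/\beta)+\sqrt s}}{\sqrt{\varepsilon n}}\right).$$

*It needs no set-up, and its worst-case time per query is $O(N/s+n^2)$.*

For $s\le\log^2(k/\beta)$ the error is still (1). For a larger target error $\alpha$, the time is $O(N\log N\log(1/\delta)/(\varepsilon\alpha^2n)^2+n^2)$. The saving is at most polynomial in $n$, so there is no conflict with the hardness results. The next theorem shows that this polynomial is the right one.

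**Theorem 1.5.** *There is a constant $c>0$ with the following property. Let $(\varepsilon n)^{-1/2}\le\alpha\le c$, $\delta\le\varepsilon/100$ and $k,N\ge(\varepsilon\alpha n)^2/c$. Suppose that an $(\varepsilon,\delta)$-differentially private, $(\alpha,1/20,k)$-accurate mechanism accesses its counting queries only by evaluating present or past queries at elements of the universe. If it makes at most $T$ evaluations per round, then*

$$T\ge \frac{cN}{(\varepsilon\alpha^2n)^2}.$$

Theorems 1.1 and 1.4 use different mechanisms, and we do not obtain the sharp logarithms of the first in the running time of the second. We also leave open the factor $\log N\log(1/\delta)$ between Theorems 1.4 and 1.5.

| Mechanism | interactive? | error times $\varepsilon n$ | time | remark |
|---|---|---|---|---|
| [HR10] | yes | $\sqrt{\varepsilon n\Lambda\log k}\,\log^{1/4}N$ | $N$ | |
| PMW, bound (1) | yes | $\sqrt{\varepsilon n\log k}\,(\Lambda\log N)^{1/4}$ | $N$ | |
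| [DK22] | yes | $\sqrt{k\Lambda}$ | — | $\beta=0$, restricted $\delta$ |
| [Zou26] | no | $\sqrt{\varepsilon n\log k\log N}$ | $\mathrm{poly}(N)$ | $\delta=0$ |
| Theorem 1.1 | yes | $E^*$ | $N$ | optimal error |
| Theorem 1.4 | yes | $\sqrt{\varepsilon n(\log k+\sqrt s)}\,(\Lambda\log N)^{1/4}$ | $N/s$ | nearly optimal time |

Figure 1: Worst-case bounds for constant $\beta$. Time is shown as a function of $N$ only.

## 2 Overview of proof and techniques

**Updates at random times.** As in PMW, we keep a public hypothesis and update it only when it errs. Our updates are the jumps of a point process whose rate is exponential in the current error. One secret Gamma variable scales all the rates. The probability of a transcript then has a closed form, whose logarithm has a small second derivative in the database. This construction, which we call a *stage*, is a variant of the sparse vector technique [DNR+09, RR10, HR10]. Closed forms for sparse vector with Gumbel noise appear in [Dur23].

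**A cascade.** The factor $\log(k/\beta)$ in (1) comes from a union bound over the rounds. A stage avoids it by leaving a few answers inaccurate. The next stage takes these answers as its guesses. It has less to learn, so it needs less of the privacy budget. A final check removes the last bad answers.

Repairing outliers by sparse vector is due to Steinke and Ullman [SU16], and was developed non-interactively in [GZ21, GKM21]. A different layering of learners appears in [NT26]. Our final check combines one-sided exponential noise (see [DWX+20]) with uniform noise of random radius (see [HT10, SU16]).

**Very small $\delta$.** When $\Lambda\ge\ell$ we use a principle of Zou [Zou26]: a second-derivative bound, together with a sparse perturbation of the input, gives pure privacy. Zou's perturbation is usually zero. To obtain $\ell$ in place of $\log N$, ours must be dense enough that an adaptive analyst could exploit it. Each stage therefore also learns the perturbation of the stage before it, starting from a noisy histogram projected as in [NTZ13].

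**Sublinear time.** The hypothesis can be evaluated on a query by sampling, so only updates touch the whole universe. We spread each update over $s$ rounds, as is common for data structures, and answer those rounds by Corollary 1.3. They cost a factor $\sqrt s$, which is added to the factor $\log(k/\beta)$ rather than multiplied by it.

**Lower bounds.** Theorem 1.2 follows the composition method of [BUV14] and the replication argument of [SU16], arranged to lose only constants in the universe size and the number of queries. Theorem 1.5 uses interactive fingerprinting [HU14, SU15] with biases of order $\alpha$. The small biases take the place of encryption: recognizing one biased element requires about $\alpha^{-2}$ evaluations. A similar cost per row appears in lower bounds for sublinear optimization [CHW12].

## 3 Preliminaries

**Probability tools.** A standard Gaussian vector in $\mathbb R^r$ has norm at most $3\sqrt r$, except with probability $e^{-r}$. We write $\mathrm{RE}$ for relative entropy. The next three lemmas are standard. The second is a form of the fingerprinting lemma [DSS+15, BSU17].

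**Lemma 3.1.** *Let $\pi,\pi^*$ be distributions on a finite set, with $\pi$ positive. Let $g$ take values in $[-1,1]$, and let $\pi'\propto\pi e^{\eta g}$. Then*
$$\mathrm{RE}(\pi^*\|\pi)-\mathrm{RE}(\pi^*\|\pi')\ge\eta\langle g,\pi^*-\pi\rangle-\eta^2/2.$$

*Proof.* The left side equals $\eta\langle g,\pi^*\rangle-\log\mathbb E_\pi e^{\eta g}$. Apply Hoeffding's lemma. ∎

**Lemma 3.2.** *Let $p$ be uniform on $(-\gamma,\gamma)$, where $0<\gamma\le1$. Given $p$, let $X_1,\dots,X_r$ be independent signs of mean $p$. Let $g$ be a bounded function of these signs and of independent randomness. Put $W(p)=(1-p^2/\gamma^2)/(1-p^2)\in[0,1]$. Then*
$$\mathbb E\Big[g\,W(p)\sum_i(X_i-p)\Big]=\frac{2}{\gamma^2}\,\mathbb E[pg].$$

*Proof.* The polynomial $G(p)=\mathbb E[g\mid p]$ satisfies $(1-p^2)G'(p)=\mathbb E[g\sum_i(X_i-p)\mid p]$. Integrate $(1-p^2/\gamma^2)G'(p)$ by parts. ∎

**Lemma 3.3.** *For every $b\ge1$ there is a matrix $M\in\{\pm1\}^{64b\times b}$ with $\frac1{64b}\|Mz\|_1\ge\frac14\|z\|_2$ for all $z$.*

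*Proof.* Choose the rows $M_i$ at random. For unit $z$, Khintchine's inequality gives $\mathbb E|\langle M_1,z\rangle|\ge1/2$. By symmetrization and contraction, the expected supremum over unit $z$ of $\mathbb E|\langle M_1,z\rangle|-\frac1{64b}\|Mz\|_1$ is at most $\frac2{64b}\mathbb E\|\sum_iM_i\|_2\le1/4$. ∎

**Databases and linear queries.** A database is $X\in U^n$, where $|U|=N$. Adjacent databases differ in one record. A linear query is a vector $f\in[0,1]^U$, and $f(X)$ is its average over the records. It is a counting query if $f\in\{0,1\}^U$. We charge unit time for real arithmetic, for elementary functions, for sampling a standard distribution, and for reading one entry $f[u]$.

**Accuracy and privacy in the interactive setting.** We use the definitions of [HR10]. A mechanism is $(\alpha,\beta,k)$-accurate if, for every database and adaptive analyst, all $k$ answers are within $\alpha$ of the truth with probability at least $1-\beta$. It is $(\varepsilon,\delta)$-differentially private if, for every analyst, the transcript distributions $P,P'$ on adjacent databases satisfy $P(S)\le e^\varepsilon P'(S)+\delta$ for all events $S$.

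To prove privacy it suffices to consider deterministic analysts and to show that the density ratio $P/P'$ exceeds $e^\varepsilon$ with $P$-probability at most $\delta$. We also use *group privacy*: for databases that differ in $g$ records, $P(S)\le e^{g\varepsilon}(P'(S)+g\delta)$.

Finally, note that $\ell,\lambda,L\ge1$ and $1\le d\le D\le\min\{k,N\}$. The last inequality uses $d\ell\le N$.

## 4 A cascade of private multiplicative weights stages

Let $x\in\mathbb R^U$ be the vector of counts of $X$, multiplied by $\varepsilon/200$. Then $\|x\|_1\le\varepsilon n$, and adjacent databases give $\|x-x'\|_1\le\varepsilon/100$. An error $O(E)$ in $\langle f,x\rangle$ is an error $O(E/\varepsilon n)$ in $f(X)$. This section proves the following.

**Proposition 4.1.** *For every $E\ge E^*$ there is an $(\varepsilon,\delta/e)$-differentially private mechanism that estimates all $k$ values $\langle f_t,x\rangle$ to within $O(E)$, except with probability $12e^{-E}$. Its running time is as in Theorem 1.1.*

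The case $E\ge d$ is easy and is treated at the end of the section. Until then we assume

$$\sqrt{D\lambda L}\le E<d.\tag{2}$$

> **Parameters:** $A\ge0$, $R\ge\Delta>0$, $\sigma>0$, $\tau\ge0$. Put $m=\lceil4R^2/\Delta^2\rceil$, $b=\sigma\sqrt m$ and $Q=\Delta/b$.
>
> **Input:** $y\in\mathbb R^U$.
>
> **Set-up:** Draw a secret $\theta\sim\mathrm{Gamma}(m,1)$. Let $\pi$ be uniform on $U\times\{\pm1\}$, and let $\hat\chi=0\in\mathbb R^k$. Write $\hat v[u]=A(\pi[u,1]-\pi[u,-1])$. If $A=0$, then $\hat v=0$ and $\pi$ is not kept.
>
> **Round $t$**, given a query $f_t$ and a guess $g_t$, occupies the time interval $[t-1,t)$.
>
> 1. At time $s$, the estimate is $a(s)=g_t+\langle f_t,\hat v\rangle+\hat\chi_t$, and its error is $r(s)=\langle f_t,y\rangle-a(s)$.
> 2. Updates of sign $\zeta\in\{\pm1\}$ occur at rate $\theta h_\zeta(s)$, where $h_\zeta(s)=\frac1k\exp\big((\zeta r(s)-\tau-2\Delta)/b\big)$. After $m$ updates in total, $h_\zeta=0$.
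> 3. An update of sign $\zeta$ multiplies $\pi[u,i]$ by $\exp\big(\zeta i f_t[u]R/(A\sqrt m)\big)$, normalizes $\pi$, and adds $\zeta R/\sqrt m$ to $\hat\chi_t$.
> 4. Output $\int_{t-1}^ta(s)\,ds$.

Figure 2: One stage.

To generate the updates, draw $m$ independent unit exponentials. The $i$-th update occurs when $\theta\int_0^s(h_++h_-)$ reaches the sum of the first $i$ of them, and its sign is chosen in proportion to $h_\pm$. The rates are piecewise constant, so this simulation is exact.

The *path* of a stage lists the times $s_1<\dots<s_M$ and the signs $\zeta_i$ of its $M\le m$ updates. Put $H=\int_0^k(h_++h_-)\,ds$. Suppose that the queries and guesses are determined by the earlier part of the path. Given $\theta$, the path has density $\theta^Me^{-\theta H}\prod_ih_{\zeta_i}(s_i^-)$. Integrating out $\theta$ gives the density

$$\frac{\Gamma(m+M)}{\Gamma(m)}\,(1+H)^{-(m+M)}\prod_{i=1}^Mh_{\zeta_i}(s_i^-).\tag{3}$$

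**Choice of parameters.** Let $C=10^4$ and $D_j=64^{-j}D$. Let $J$ be the largest integer with $D_J\ge E$. For $0\le j\le J$ put

$$\omega_j=2^{-\min\{j,J-j\}},\quad\sigma_j=\frac{\sqrt{(j+1)\lambda}}{\omega_j},\quad R_j=C\sigma_jD_j,\quad\Delta_j=C\omega_jE,\quad\tau_j=4\sum_{i<j}\Delta_i.$$

Then $\sum_j\omega_j\le4$, consecutive $\omega_j$ are within a factor 2 of each other, and $R_j\ge\Delta_j$.

We say that the mechanism is in *pure mode* if $\Lambda\ge\ell$. In that case $\lambda=\ell$ and $D=d$. Stage $j$ is *weighted* if either $j=0$ and $D<k$, or $j\ge1$ and the mode is pure. Whenever some stage is weighted,

$$D^2\lambda=d^2\ell.\tag{4}$$

Put $A_j=2100\cdot64^{-j}d/\omega_j$ for weighted stages, and $A_j=0$ for the others. Let $m_j$ and $Q_j$ be the resulting values of $m$ and $Q$. Finally, put

$$B_0=9\varepsilon n,\qquad B_j=1032D_j/\omega_j\ \ (j\ge1),\qquad\mu=\lceil ke^{-Q_J}\rceil,\qquad T=17CE.$$

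> **Set-up,** for $j=0,\dots,J$:
>
> 1. In pure mode, draw $Z_j\in\mathbb R^U$ with independent coordinates on the lattice $(10(j+1)\ell/\omega_j)\mathbb Z$, with probabilities proportional to $e^{-\omega_j|z|}$. Otherwise let $Z_j=0$.
> 2. Start stage $j$ on input $y_j=x+Z_j$, with parameters $A_j,R_j,\Delta_j,\sigma_j,\tau_j$.
> 3. Let $\tilde y_j=y_j+\xi_j$ with $\xi_j\sim\mathcal N(0,\sigma_j^2I)$, drawn only if it is used below. Let $y_{-1}=\tilde y_{-1}=0$.
> 4. If stage $j$ is weighted, let $c_j$ be the Euclidean projection of $\tilde y_j-\tilde y_{j-1}$ onto the $\ell_1$-ball of radius $B_j$. Otherwise let $c_j=0$.
>
> Also draw a secret radius $\varrho=2T+\mathrm{Exp}(1)$.
>
> **Round $t$:**
>
> 1. The guess for stage 0 is $\langle f_t,c_0\rangle$ if $D<k$. It is $\langle f_t,y_0\rangle+\mathcal N(0,k\sigma_0^2)$ if $D=k$.
> 2. For $j=1,\dots,J$, the guess for stage $j$ is the output of stage $j-1$ plus $\langle f_t,c_j\rangle$.
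> 3. *Final check.* Let $a_t$ be the output of stage $J$. If there have been fewer than $2\mu$ alarms, raise an alarm with probability $\min\{1,\exp((|\langle f_t,x\rangle-a_t|-\varrho)/\mu)\}$. On an alarm, output a uniform point within distance $\varrho$ of $\langle f_t,x\rangle$. Otherwise output $a_t$.

Figure 3: The cascade mechanism.

### 4.1 Utility analysis

Consider one stage. If $A>0$, call $v\in\mathbb R^U$ *admissible* when

$$\|v\|_1\le A\qquad\text{and}\qquad2A^2\log\big(2+4N\|v\|_2^2/A^2\big)\le R^2.$$

If $A=0$, only $v=0$ is admissible. Call the guesses in a run *good* if there are an admissible $v$ and a vector $\chi\in\mathbb R^k$ with $\|\chi\|_2\le R$ such that

$$|\langle f_t,y\rangle-g_t-\langle f_t,v\rangle-\chi_t|\le\tau\quad\text{for all }t.$$

The vectors $v$ and $\chi$ may depend on the entire run.

**Lemma 4.2.** *If the guesses are good and $M=m$, then $\sum_i\zeta_ir(s_i^-)\le m(\tau+\Delta)$.*

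*Proof.* Let update $i$ occur in round $t_i$, and let $\hat v^i,\hat\chi^i$ be the state just before it. If $A>0$, represent $v$ by the distribution
$$\pi^*[u,\pm1]=\frac{\max\{\pm v[u],0\}}{A}+\frac{1-\|v\|_1/A}{2N}.$$
By Jensen's inequality, its relative entropy to the uniform distribution is at most
$$\log(2N\|\pi^*\|_2^2)\le\log(2+4N\|v\|_2^2/A^2)\le R^2/(2A^2).$$
Summing Lemma 3.1 with $\eta=R/(A\sqrt m)$ gives $\sum_i\zeta_i\langle f_{t_i},v-\hat v^i\rangle\le R\sqrt m$. This also holds if $A=0$.

Update $i$ decreases $\|\chi-\hat\chi\|_2^2$ by $2(R/\sqrt m)\,\zeta_i(\chi_{t_i}-\hat\chi^i_{t_i})-R^2/m$. Summing gives $\sum_i\zeta_i(\chi_{t_i}-\hat\chi^i_{t_i})\le R\sqrt m$. Hence $\sum_i\zeta_ir(s_i^-)\le m\tau+2R\sqrt m\le m(\tau+\Delta)$. ∎

Let $\bar r_t$ be $\langle f_t,y\rangle$ minus the output of the stage in round $t$. The *excess* of the stage is the vector $\chi'$ with entries $\chi'_t=\mathrm{sign}(\bar r_t)\max\{|\bar r_t|-\tau-4\Delta,0\}$.

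**Lemma 4.3.** *Suppose $Q\ge5$. Let the queries and guesses depend arbitrarily on the stage's earlier outputs and on randomness independent of its coins. Outside an event of probability $2e^{-R/\sigma}$, the following holds. If the guesses are good, then $\chi'$ has at most $ke^{-Q}$ nonzero entries and $\|\chi'\|_2^2\le\sigma R\,ke^{-Q}$.*

*Proof.* Fix the outside randomness, so that (3) applies. We exclude two events.

The first is that $M=m$ and $\sum_i\zeta_ir(s_i^-)\le m(\tau+\Delta)$. On this event (3) is at most $\frac{\Gamma(2m)}{\Gamma(m)}k^{-m}e^{-mQ}$. The paths with $m$ updates have total measure $(2k)^m/m!$. So the event has probability at most $\binom{2m-1}m2^me^{-mQ}\le(8e^{-Q})^m$.

The second is that $H>e^Q$. Let $\theta'$ be the sum of the $m$ exponentials that generate the updates. It is independent of $\theta$, and $\theta H\le\theta'$ always. So this event has probability at most
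$$\mathbb E\,e^{(\theta'-e^Q\theta)/2}=2^m(1+e^Q/2)^{-m}\le(4e^{-Q})^m.$$

Since $Q\ge5$, each of the two bounds is at most $e^{-mQ/2}$. Moreover $mQ/2=\sqrt m\,\Delta/(2\sigma)\ge R/\sigma$.

Suppose that neither event occurs and the guesses are good. Lemma 4.2 gives $M<m$, so the rates are never switched off. By Jensen's inequality,
$$\sum_t\exp\big((|\bar r_t|-\tau-4\Delta)/b\big)\le kHe^{-2Q}\le ke^{-Q}.$$
This bounds the number of nonzero entries of $\chi'$. As $z^2\le e^z$ for $z\ge0$, it also gives $\|\chi'\|_2^2\le b^2ke^{-Q}$. Finally, $R\ge\Delta$ implies $\sqrt m\le3R/\Delta$. Thus $b\le3\sigma R/\Delta$ and $b\le\Delta/5$, so $b^2\le\sigma R$. ∎

We now turn to the cascade. By (2), and because $\omega_j\ge2^{-j}$,
$$Q_j\ge\frac{\Delta_j^2}{3\sigma_jR_j}=\frac{C\omega_j^4E^2}{3(j+1)\lambda D_j}\ge\frac{CL\,4^j}{3(j+1)}\ge\frac C3L(j+1).$$
Since $\log(k/D_j)\le5L(j+1)$, it follows that

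$$ke^{-Q_j/2}\le10^{-6}D_j.\tag{5}$$

**Lemma 4.4.** *Except with probability $10e^{-E}$, we have $|\langle f_t,x\rangle-a_t|\le T$ in all but at most $\mu$ rounds.*

*Proof.* **The noise.** In pure mode, each coordinate of $Z_j$ satisfies
$$\mathbb Ee^{\omega_j|Z_j[u]|/2}\le1+2\sum_{i\ge1}e^{-5i(j+1)\ell}\le1+3e^{-5(j+1)\ell}\le1+3D_j/N.$$
By Markov's inequality, $\|Z_j\|_1\le8D_j/\omega_j$ except with probability $e^{-D_j}$. Also $\|\xi_j\|_2\le3\sigma_j\sqrt N$ except with probability $e^{-N}$. If $D=k$, the noise in the guesses for stage 0 has Euclidean norm at most $3k\sigma_0\le R_0$, except with probability $e^{-k}$.

Assume these bounds, and assume the conclusion of Lemma 4.3 for every stage. The total failure probability is at most $5\sum_{j\le J}e^{-D_j}\le10e^{-E}$.

**Admissibility.** For a weighted stage put $v_j=y_j-y_{j-1}-c_j$. For the other stages put $v_j=0$, which is admissible.

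Let stage $j$ be weighted. The noise bounds give $\|y_j-y_{j-1}\|_1\le B_j$. Projection onto a convex set does not increase the distance to points of that set. Therefore
$$\|v_j\|_1\le2B_j\qquad\text{and}\qquad\|v_j\|_2\le9\sigma_j\sqrt N,$$
where we used $\sigma_{j-1}\le2\sigma_j$.

For $j\ge1$ this gives $\|v_j\|_1\le A_j$. For $j=0$ we have $d<k$. So either $d=\varepsilon n$, or else $d=N$ and $\sigma_0=1$. In both cases $\|v_0\|_1\le\min\{18\varepsilon n,9\sigma_0N\}\le A_0$. Next,
$$\log\big(2+4N\|v_j\|_2^2/A_j^2\big)\le\log\big(2+(j+1)\ell\,(64^jN/d)^2\big)\le10(j+1)\ell.$$
By (4), and since $20\cdot2100^2\le C^2$, we have $20A_j^2(j+1)\ell\le R_j^2$. Thus $v_j$ is admissible.

**Induction on the stages.** The guesses for stage 0 are good. If $D<k$, take $v=v_0$ and $\chi=0$. If $D=k$, take $v=0$ and let $-\chi$ be the noise in the guesses.

Suppose that the guesses for stage $j<J$ are good. By Lemma 4.3 and (5), its excess satisfies
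$$\|\chi'\|_2^2\le10^{-6}\sigma_jD_jR_j\le(R_j/128)^2\le R_{j+1}^2.$$
The guess for stage $j+1$ has error $\langle f_t,v_{j+1}\rangle+\bar r_t$, where $\bar r_t$ is the output error of stage $j$. Since $|\bar r_t-\chi'_t|\le\tau_j+4\Delta_j=\tau_{j+1}$, the guesses for stage $j+1$ are good.

So the guesses for stage $J$ are good. In all but $\mu$ rounds, $|\langle f_t,y_J\rangle-a_t|\le\tau_J+4\Delta_J\le16CE$. Finally, $\|y_J-x\|_1\le8D_J\le512E$, because $\omega_J=1$ and $D_J<64E$. ∎

**Lemma 4.5 (Utility).** *We have $\mu\le T$. Except with probability $12e^{-E}$, every output is within $3T$ of $\langle f_t,x\rangle$.*

*Proof.* We first show that $\mu\log(ek/\mu)\le2E$, which implies $\mu\le T$. If $\mu=1$, the left side is $L+\log D$. By (2), $L\le E^2/D\le E$ and $\log D\le\sqrt D\le E$. If $\mu>1$, then by (5) the left side is at most $2ke^{-Q_J}(1+Q_J)\le2ke^{-Q_J/2}\le E$.

Call an alarm false if $|\langle f_t,x\rangle-a_t|\le T$. Given the past, a round has a false alarm with probability at most $e^{-T/\mu}$. So the probability of $\mu$ or more false alarms is at most $\binom k\mu e^{-T}\le e^{-E}$.

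If there are fewer, and the conclusion of Lemma 4.4 holds, then the limit of $2\mu$ alarms is never reached. Every $a_t$ with error at least $\varrho$ is then replaced, so all outputs have error at most $\varrho$. Finally $\Pr\{\varrho>3T\}\le e^{-E}$. ∎

### 4.2 Privacy analysis

**Enlarging the transcript.** The mechanism is defined for every $x\in\mathbb R^U$, whether or not $x$ comes from a database. Fix a deterministic analyst. We reveal the $\tilde y_j$, the Gaussian guesses, the paths of all stages, and the outcomes of the final check, writing $\perp$ for a round without an alarm. This enlarged transcript determines every query, guess, hypothesis and output.

Fix such a transcript. The hidden variables $(Z_j,\theta_j)$ and $\varrho$ are independent, and each affects only the conditional densities of its own part of the transcript. Hence the density of the transcript, as a function of $x$, is

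$$P(x)=F(x)\prod_{j=0}^J\mathbb E\,P_j(x+Z_j).\tag{6}$$

Here $F$ is the factor of the final check. The function $P_j(y)$ is (3) for stage $j$ on input $y$, multiplied by the densities of the Gaussian observations of $y_j=y$.

Say that a positive function $G$ on $\mathbb R^U$ has *curvature at most $\rho$* if
$$z\mapsto\log G(y+zw)+\rho\|w\|_1^2z^2/2$$
is convex for all $y,w\in\mathbb R^U$. Curvature bounds add under products. By Hölder's inequality they are preserved under mixtures.

**Claim 4.6.** *For almost every transcript, $P_j$ is bounded and has curvature at most $4/\sigma_j^2$.*

*Proof.* The density of $\tilde y_j$ contributes at most $1/\sigma_j^2$ to the curvature. For $j=0$, the $k$ Gaussian guesses together contribute at most the same amount.

Along the line $y+zw$, each nonzero $h_\zeta(s)$ has a logarithm that is affine in $z$, with slope at most $\|w\|_1/b$ in absolute value. The second derivative of $\log(1+H)$ is a variance of such slopes, so it is at most $\|w\|_1^2/b^2$. Thus (3) has curvature at most $2m/b^2=2/\sigma_j^2$.

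For boundedness, note that $H$ is at least $h_{\zeta_i}(s_i^-)$ times the length of the interval of constant rate that precedes $s_i$. ∎

**Claim 4.7.** *For all $x,x'\in\mathbb R^U$, we have $F(x')\ge e^{-6\|x-x'\|_1}F(x)$.*

*Proof.* Let $\eta=\|x-x'\|_1$, and compare $(x,\varrho)$ with $(x',\varrho+\eta)$. The density of the radius falls by a factor $e^\eta$. The exponent in the alarm probability changes by an amount in $[-2\eta/\mu,0]$. So rounds without an alarm become no less likely, and each alarm loses a factor of at most $e^{2\eta/\mu}$.

On an alarm, the new output interval contains the old one. The output density falls by a factor $1+\eta/\varrho\le e^{\eta/(2\mu)}$, since $\varrho\ge2T\ge2\mu$. There are at most $2\mu$ alarms. Multiply these factors and integrate over $\varrho$. ∎

The next claim is a lattice version of the smoothing principle of [Zou26].

**Claim 4.8.** *Let $G$ be bounded, with curvature at most $\rho$. Let $Z$ have independent coordinates on $a\mathbb Z$, with probabilities proportional to $e^{-\omega|z|}$. Then $\Phi(x)=\log\mathbb E\,G(x+Z)$ is $(\omega+\rho a/2)$-Lipschitz in the $\ell_1$ norm.*

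*Proof.* Let $w$ be a coordinate vector. Shifting $Z$ by $\pm aw$ changes its probabilities by a factor of at most $e^{\omega a}$. Hence $\Phi(x\pm aw)\le\Phi(x)+\omega a$.

The function $z\mapsto\Phi(x+zw)+\rho z^2/2$ is convex, so its one-sided derivatives at 0 lie between the slopes of its chords on $[-a,0]$ and $[0,a]$. They are therefore at most $\omega+\rho a/2$ in absolute value. This holds at every $x$ and in every coordinate. ∎

**Lemma 4.9 (Privacy).** *The cascade mechanism is $(\varepsilon,\delta/e)$-differentially private.*

*Proof.* Let $\|x-x'\|_1\le\eta=\varepsilon/100$.

In pure mode, Claims 4.6 and 4.8 show that the logarithm of the $j$-th factor in (6) is $21\omega_j$-Lipschitz. With Claim 4.7, this gives $P(x)\le e^{(84+6)\eta}P(x')\le e^\varepsilon P(x')$.

Otherwise $\lambda=\Lambda$ and all $Z_j$ vanish. The product $G=\prod_jP_j$ has curvature at most $\sum_j4\omega_j^2/\Lambda\le16/\Lambda$. Put $\kappa=2\Lambda/\varepsilon$ and $x''=x+\kappa(x-x')$. Convexity on the line through $x'$, $x$ and $x''$ gives
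$$G(x)^{1+\kappa}\le G(x')^\kappa\,G(x'')\,e^{8\kappa(\kappa+1)\eta^2/\Lambda}.$$
Claim 4.7 gives $F(x)^{1+\kappa}\le F(x')^\kappa F(x'')e^{12\kappa\eta}$. The two exponents sum to at most $\Lambda$, so
$$P(x)^{1+\kappa}\le e^\Lambda P(x')^\kappa P(x'').$$
Since $P(x'')$ integrates to 1 over transcripts, the $\kappa$-th moment of $P(x)/P(x')$ on input $x$ is at most $e^\Lambda$. By Markov's inequality, this ratio exceeds $e^\varepsilon$ with probability at most $e^{\Lambda-\kappa\varepsilon}=\delta/e$. ∎

**Putting it together.** Under (2), Lemmas 4.5 and 4.9 give the accuracy and privacy in Proposition 4.1.

For the running time, $D/E\le E\le n$ gives $J=O(\log 2n)$. Also $m_j\le5R_j^2/\Delta_j^2\le5(j+1)256^{-j}D$, so there are $O(D)=O(\min\{k,N\})$ updates in all. During a round with a counting query, an update rescales $\pi$ uniformly on each of the three level sets of $(u,i)\mapsto if_t[u]$. It suffices to track these three masses and to rewrite $\pi$ at the end of the round. A round therefore costs $O(N\log2n)$. The projections in the set-up can be computed by sorting.

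It remains to treat $E\ge d$. Each of the following mechanisms is $(\varepsilon,0)$-differentially private and fails with probability at most $e^{-E}$.

- If $d=\varepsilon n$, always answer 0.
- If $d=N$, add unit Laplace noise to each coordinate of $x$ and answer from the result. The noise has $\ell_1$ norm above $4E$ with probability at most $2^Ne^{-2E}$.
- If $d=k$, run only the final check, with $a_t=0$, $\mu=k$ and $T=E$. The alarm limit cannot be reached, so the error is at most $\varrho$. Claim 4.7 gives privacy.

This proves Proposition 4.1. ∎

## 5 Achieving accuracy with probability one

*Proof of Theorem 1.1.* Let $\beta'=\max\{\beta,\delta/10\}$, and apply Proposition 4.1 with $E=E^*+\log(12/\beta')$. The error bound has the required order, because $E^*\ge1$ and $\beta'\ge(\beta+\delta)/11$. If $\beta'=\beta$ we are done.

Otherwise, replace any answer that violates the error bound by the true answer. The resulting mechanism never fails. For every database and analyst, its transcript distribution is within total variation distance $\delta/10$ of the original one. It is therefore private with parameters $\varepsilon$ and $\delta/e+(1+e^\varepsilon)\delta/10\le\delta$. ∎

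*Proof of Corollary 1.3.* Use the mechanism with $d=D=k$, $L=1$ and $\lambda=\Lambda$, outside pure mode. These are its parameters when $n$ and $N$ are very large. For a query $q_t$, use $\frac\varepsilon{100}q_t(X)$ in place of $\langle f_t,x\rangle$.

No stage is weighted and no $\tilde y_j$ is drawn, so the mechanism sees only the true answers. The utility proof applies to arbitrary values of these answers. There are $O(k)$ stages and updates in all.

For privacy, fix adjacent $X,X'$. Replace the input $x+z(x-x')$ by the rule that gives each query $q$ the true answer $\frac\varepsilon{100}\big(q(X)+z(q(X)-q(X'))\big)$. Every true answer is then affine in $z$, with slope at most $\varepsilon/100$ in absolute value. In this mode, Claims 4.6 and 4.7 and Lemma 4.9 use nothing else. Conclude as in Theorem 1.1. ∎

### 5.1 Lower bound for $(\varepsilon,\delta)$-differential privacy

In this subsection $\beta\le1/20$ and $\delta\le(20n)^{-2}$, so that $n\delta\le\sqrt\delta/20$. We first bound the error for a single block of records. We write $\bar Y$ for the average of the rows of a matrix $Y$.

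**Lemma 5.1.** *Let $w\ge1$ be an integer, and let $1\le h\le\min\{\varepsilon n,\sqrt{w\min\{w,\Lambda\}}\}$. There are positive integers $q,n_1$ with $h/1600\le\varepsilon qn_1\le h$, and a random $Y\in\{\pm1\}^{n_1\times w}$, with the following property. If an estimator $g(Y)\in[-1,1]^w$ is $(q\varepsilon,qe^{q\varepsilon}\delta)$-differentially private in the rows of $Y$, then $\mathbb E\|g(Y)-\bar Y\|_1\ge w/5$.*

*Proof.* Write $\delta'=qe^{q\varepsilon}\delta$. If $h\le400$, take $q=\lfloor1/\varepsilon\rfloor$, $n_1=1$ and $Y$ uniform. Then $\delta'\le e/400$. Let $\eta=\mathbb E|g_j-Y_{1j}|$. Apply privacy to the two functions $(1\pm g_j)/2$ when $Y_{1j}$ is flipped, and add the results. This gives $2-\eta\le e\eta+2\delta'$, so $\eta\ge1/2$.

If $h>400$, put
$$\kappa=\max\{1,\min\{h,\Lambda\}/400\},\qquad q=\lfloor\kappa/\varepsilon\rfloor,\qquad n_1=\lfloor h/(400\kappa)\rfloor.$$
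The bounds on $\varepsilon qn_1$ hold. Since $h^2\le w\min\{h,\Lambda\}\le400w\kappa$, we have $n_1\le\sqrt{w/\kappa}/20$. We also have $n_1\delta'\le n\delta e^\kappa\le1/20$, using $e^\kappa\le e\delta^{-1/400}$ when $\delta>0$.

Draw $p$ uniformly from $[-1,1]^w$, and let the $Y_{ij}$ be independent signs of mean $p_j$. Put $S_i=\sum_jg_j(Y)(Y_{ij}-p_j)$. Lemma 3.2 with $\gamma=1$ gives
$$\sum_i\mathbb ES_i=2\,\mathbb E\langle p,g\rangle\ge\frac{2w}3-2\,\mathbb E\|g-\bar Y\|_1.$$

Now suppose that $g$ is run with row $i$ resampled, while $S_i$ is still computed with the original row. Hoeffding's inequality bounds the tail of this sum at $t$ by $e^{-t^2/2w}$. By privacy, $\Pr\{S_i>t\}\le e^{\kappa-t^2/2w}+\delta'$. Since $S_i\le2w$, integration gives
$$\mathbb ES_i\le\sqrt{2w\kappa}+\sqrt{\pi w/2}+2w\delta'\le3\sqrt{w\kappa}+2w\delta'.$$
Hence $\sum_i\mathbb ES_i\le w/4$, and the lemma follows. ∎

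**Lemma 5.2.** *Let $w,b,r$ be positive integers and let $1\le h\le\sqrt{w\min\{w,\Lambda\}}$. Suppose that*
$$br2^w\le N,\qquad64b2^rw\le k,\qquad brh\le\varepsilon n.$$
*Then there are $k$ counting queries on which the error $\alpha$ of every $(\varepsilon,\delta)$-differentially private mechanism with failure probability $\beta$ satisfies $\varepsilon n\alpha=\Omega(hr\sqrt b)$.*

*Proof.* Identify part of $U$ with $[r]\times[b]\times\{\pm1\}^w$. For each $(a,c)\in[r]\times[b]$, draw an independent matrix $Y^{a,c}$ as in Lemma 5.1. For each of its rows $y$, put $q$ copies of $(a,c,y)$ in the database. Pad the database to size $n$ with a fixed record, whose contribution to any answer can be subtracted.

Let $M$ be the matrix of Lemma 3.3. For $i\in[64b]$, $\zeta\in\{\pm1\}^r$ and $j\in[w]$, ask whether $\zeta_aM_{ic}y_j=1$. Accurate answers determine all the sums $qn_1\sum_{a,c}\zeta_aM_{ic}\bar Y^{a,c}_j$ to within $2\alpha n$. Choose vectors $g^{a,c}\in[-1,1]^w$ consistent with these constraints, or zero vectors if there are none.

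Put $z^a_j=(g_j^{a,c}-\bar Y_j^{a,c})_{c\in[b]}$. If the answers are accurate, maximizing over $\zeta$ gives $qn_1\sum_a|(Mz^a_j)_i|\le4\alpha n$ for all $i$ and $j$. Average over $i$ and apply Lemma 3.3 to get
$$\sum_a\|z^a_j\|_1\le\sqrt b\sum_a\|z^a_j\|_2\le\frac{16\alpha n\sqrt b}{qn_1}.$$
So the average of $|g^{a,c}_j-\bar Y^{a,c}_j|$ over $a,c,j$ has expectation at most $16\alpha n/(qn_1r\sqrt b)+2\beta$.

By group privacy, Lemma 5.1 applies to each $g^{a,c}$ once the other blocks are fixed. The same expectation is therefore at least $1/5$. Hence $\alpha n\ge qn_1r\sqrt b/160$. ∎

*Proof of Theorem 1.2.* We may assume $\alpha<1/2$. It suffices to treat the two terms of the bound separately.

Take one non-constant predicate. Consider two databases in which 0 and $g=\lfloor2\alpha n\rfloor+1$ records satisfy it, and which otherwise agree. Group privacy gives
$$0.95\le e^{g\varepsilon}(\beta+n\delta)\le0.28\,e^{g\varepsilon}\sqrt{\beta+\delta}.$$
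Since $g\varepsilon\le2\varepsilon n\alpha+1$, we get $\varepsilon n\alpha\ge\frac14\log\frac1{\beta+\delta}\ge\frac12$. This also proves $\varepsilon n\alpha=\Omega(E^*)$ when $d\le1000$. So let $d>1000$ and $c=10^{-3}$.

*Case 1: $cD\ge\ell$.* Take
$$w=\lfloor\ell\rfloor,\quad h=\sqrt{w\min\{w,\Lambda\}},\quad B=\lfloor cD/\ell\rfloor,\quad r=\min\{B,\lfloor L\rfloor\},\quad b=\lfloor B/r\rfloor.$$
Then $\sqrt{\ell\lambda}/2\le h\le\sqrt{\ell\lambda}$ and $br\le B\le cd/\sqrt{\ell\lambda}$. Consequently $br2^w\le cde^\ell\le N$, $64b2^rw\le64cDe^L\le k$ and $brh\le\varepsilon n$. Lemma 5.2 gives $\varepsilon n\alpha=\Omega(\sqrt{\ell\lambda rB})$.

If $r=\lfloor L\rfloor$, this is $\Omega(\sqrt{D\lambda L})$. Otherwise $r=B$ and $L>1$. Then $D=d\sqrt{\ell/\lambda}$, and the bound is $\Omega(d)$.

*Case 2: $cD<\ell$.* Take $b=r=1$, $w=\lfloor cD\rfloor$ and $h=\min\{d,\sqrt{w\min\{w,\Lambda\}}\}$. Then $2^w\le e^\ell\le N$, $128w\le k$ and $h\le\varepsilon n$. Lemma 5.2 gives $\varepsilon n\alpha=\Omega(\min\{d,\sqrt{D\lambda}\})$.

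If $D=k$, then $L=1$ and this is $\Omega(E^*)$. Otherwise $D\lambda=d^2\ell/D>cd^2$, and the bound is $\Omega(d)$. ∎

## 6 Worst-case complexity and sublinear time

We use the sparse vector technique in the following form.

**Lemma 6.1** ([DR14, Section 3.6])**.** *Fix a threshold, an integer $m\ge1$, and $\beta,\delta\in(0,1/2]$. There is an $(\varepsilon,\delta)$-differentially private mechanism that receives up to $k$ adaptive functions of sensitivity $1/n$, reports "above" or "below" for each, and halts after $m$ reports of "above". With probability $1-\beta$, all reports are correct up to a margin $O(\sqrt{m\log(1/\delta)}\log(k/\beta)/\varepsilon n)$. Each report takes constant time once the function has been evaluated.*

*Proof of Theorem 1.4.* Let $\eta$ be a sufficiently large constant times the expression for $\alpha$ in the theorem. We may assume $\eta\le1$. Put $m=\lfloor\eta^{-2}\log N\rfloor+1$. For a constant $C'$ as large as we wish,

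$$\varepsilon n\eta\ge C'\sqrt{m\Lambda}\,\big(\log(k/\beta)+\sqrt s\big).\tag{7}$$

We start two subroutines, each with parameters $\varepsilon/2$, $\delta/3$ and $\beta/3$. The *tester* is Lemma 6.1 with threshold $4\eta$. The *responder* is Corollary 1.3 for $m(s+1)$ queries, rescaled to sensitivity $1/n$. By (7), the tester's margin and the responder's error are at most $\eta$.

The mechanism keeps a distribution $\pi$ on $U$. Initially $\pi$ is uniform and needs no table. Later it is stored as unnormalized weights with their prefix sums, so that a sample costs $O(\log N)$. In a round with no update in progress, the mechanism does the following.

1. Let $g_t$ be the average of $f_t$ over $\lceil\eta^{-2}\log(6k/\beta)\rceil$ fresh samples from $\pi$. Send the function $|f_t(X)-g_t|$ to the tester.
2. If the tester reports "below", output $g_t$. If it has already halted, output 0.
3. If it reports "above", output the responder's answer $a_t$ to $f_t$. Put $\zeta=\mathrm{sign}(a_t-g_t)$, and begin the update $\pi'\propto\pi e^{\eta\zeta f_t}$.

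An update is one pass over $U$. It is carried out during the next $s$ rounds, on $\lceil N/s\rceil$ elements per round. The responder answers the queries of those rounds. It is called at most $m(s+1)$ times in all.

**Utility.** Except with probability $\beta$, both subroutines succeed and, by Hoeffding's inequality, every $g_t$ is within $\eta$ of $\langle f_t,\pi\rangle$. A report of "above" then implies $|f_t(X)-g_t|\ge3\eta$. So $\zeta$ is the correct sign, and $\zeta(f_t(X)-\langle f_t,\pi\rangle)\ge2\eta$.

By Lemma 3.1, the update decreases the relative entropy of the empirical distribution of $X$ to $\pi$ by at least $\eta^2$. This quantity starts at no more than $\log N$. Hence there are fewer than $m$ updates, the tester never halts, and every error is at most $5\eta$.

**Privacy.** Only the two subroutines read $X$. Change their inputs from $X$ to $X'$ one at a time, regarding everything else as part of the analyst. This gives privacy parameters $\varepsilon$ and $(1+e^{\varepsilon/2})\delta/3\le\delta$.

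**Running time.** A round spends $O(\lceil N/s\rceil)$ on an update, $O(n)$ on the true answer, $O(m\log(k/\beta))$ on sampling, and $O(ms)$ in the responder. By (7), the last two terms are $O(n^2)$. ∎

### 6.1 Lower bound on the running time

We now prove Theorem 1.5. Let $q=\lfloor1/\varepsilon\rfloor$ and $n_1=\lfloor n/q\rfloor$, so that $\varepsilon n/2\le n_1\le2\varepsilon n$. Repeat each of $n_1$ records $q$ times. Pad the database with one reserved element of $U$, which satisfies no query.

This gives a $(1,e/100)$-differentially private mechanism for databases of size $n_1$ over the remaining $N-1$ elements. After rescaling, it answers $\pm1$-valued queries to within $4\alpha$, with failure probability $1/20$. Put
$$\gamma=800\alpha,\qquad k_0=\lceil(1100\gamma n_1)^2\rceil,\qquad\tau=100\sqrt{k_0}.$$
We have $n_1^{-1/2}\le2\alpha$ and $n_1\le k_0=\Theta((\varepsilon\alpha n)^2)$. By taking $c$ small we ensure that $\gamma\le1/2$, that $k\ge k_0$, and that $N/k_0$ exceeds any desired constant.

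**The analyst.** Choose distinct random elements $u_0,\dots,u_{n_1}$. The database is $(u_1,\dots,u_{n_1})$. Initially all $n_1+1$ elements are *active* and have score 0.

In round $t\le k_0$, the analyst draws $p_t$ uniformly from $(-\gamma,\gamma)$. The query $f_t$ has independent $\pm1$ entries, of mean $p_t$ on active elements and mean 0 elsewhere. Let $\zeta_t\in\{\pm1\}$ be the sign of the answer, and let $W_t=W(p_t)$ as in Lemma 3.2. Each active $u$ adds $\zeta_tW_t(f_t[u]-p_t)$ to its score. An element whose score exceeds $\tau$ is *accused* and ceases to be active.

**Claim 6.2.** *The element $u_0$ is accused with probability at least $0.08$.*

*Proof.* Let $\phi_t$ be the fraction of the database that is active at the start of round $t$, and let $G_t$ be the event $\phi_t\ge1/2$. These events decrease with $t$. Suppose, for a contradiction, that $\Pr\{G_{k_0}\}\ge1/2$.

The true answer in round $t$ is $\phi_tp_t+\nu_t$, where $\mathbb E|\nu_t|\le n_1^{-1/2}\le2\alpha$. If $G_t$ holds, the answer is accurate, and $p_t\zeta_t<0$, then $|p_t|\le2(4\alpha+|\nu_t|)$. Therefore
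$$\mathbb E[\mathbf 1_{G_t}p_t\zeta_t]\ge\frac\gamma4-2\Big(\frac\gamma{20}+12\alpha\Big)\ge\frac\gamma{10}.$$

Apply Lemma 3.2 conditionally on the history. The total score added in round $t$, multiplied by $\mathbf 1_{G_t}$, has expectation at least $1/(5\gamma)$. No score ever exceeds $\tau+2$. Summing over $t$ gives
$$\frac{k_0}{5\gamma}\le(n_1+1)(\tau+2)\le204\,n_1\sqrt{k_0},$$
which contradicts the choice of $k_0$.

So $\Pr\{G_{k_0}\}<1/2$. By symmetry, $u_1$ is accused with probability at least $1/4$. Now replace $u_1$ by $u_0$ in the database, keeping the analyst and its coins fixed. By privacy, $u_1$ is still accused with probability at least $(1/4-e/100)/e\ge0.08$. The analyst treats $u_0$ and $u_1$ symmetrically, so the claim follows. ∎

**Claim 6.3.** *If $2k_0T/N\le10^{-4}\gamma^{-2}$, then $u_0$ is accused with probability at most $0.04$.*

*Proof.* We compare two experiments. In experiment 1, $f_t[u_0]$ has mean $p_t$ in every round, even after an accusation. This does not change the probability that $u_0$ is accused. In experiment 0, $f_t[u_0]$ always has mean 0.

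Let $I$ be the set of $t$ for which the mechanism evaluates $f_t[u_0]$ at some time during the $k_0$ rounds. Let $V$ consist of these evaluated entries, together with all the underlying randomness other than $(f_t[u_0])_t$. Once that other randomness is fixed, the run is a decision tree that reads entries of $(f_t[u_0])_t$. So $V$ determines $I$ and all the $\zeta_t$. Given $V$, the unread entries are independent and have their original distributions.

*The two experiments look alike.* In experiment 0, $u_0$ is uniform among at least $N/2$ elements outside the database, independently of the run. Hence $\mathbb E_0|I|\le2k_0T/N\le10^{-4}\gamma^{-2}$. Each entry that is read contributes relative entropy $-\frac12\log(1-p_t^2)\le\gamma^2$. By the chain rule and Pinsker's inequality, the two distributions of $V$ are within total variation distance $0.01$.

*Experiment 0.* Fix the $p_t$ and a sign vector $\zeta\in\{\pm1\}^{k_0}$. Call an element $u$ outside the database *bad* for $\zeta$ if some prefix sum of $\zeta_tW_tf_t[u]$ exceeds $20\sqrt{k_0}$ in absolute value. By Kolmogorov's inequality this has probability at most $1/400$, independently for different $u$.

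Apply Hoeffding's inequality and a union bound over $\zeta$. Except with probability $2^{k_0}e^{-N/400^2}\le1/200$, every $\zeta$ has at most a $1/200$ fraction of bad elements. Thus $u_0$ is bad for the actual signs with probability at most $0.01$.

Given $V$, the prefix sums for $u_0$ restricted to $t\notin I$ stay within $20\sqrt{k_0}$, except with probability $1/400$. By Markov's inequality, $|I|\le0.01\gamma^{-2}$ except with probability $0.01$. Therefore the event

$$|I|\le0.01\gamma^{-2}\quad\text{and}\quad\max_{t}\Big|\sum_{i\le t,\ i\in I}\zeta_iW_if_i[u_0]\Big|\le40\sqrt{k_0}\tag{8}$$

fails with probability at most $0.0225$.

*Experiment 1.* The event (8) is determined by $V$, so here it fails with probability at most $0.0325$. When it holds, the rounds in $I$ contribute at most $40\sqrt{k_0}+\gamma|I|\le41\sqrt{k_0}$ to any prefix of the score of $u_0$. This uses $\gamma^2n_1\ge1$.

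Given $V$, the other rounds contribute independent terms of mean 0 and variance at most 1. Their prefix sums stay within $20\sqrt{k_0}$, except with probability $1/400$. So the score stays below $\tau$ except with probability $0.035$. ∎

The two claims force $T>10^{-4}N/(2\gamma^2k_0)=\Omega(N/(\varepsilon\alpha^2n)^2)$. This proves Theorem 1.5. ∎
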